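# Decomposition of Single-Commodity Flow Assignment into Networks of Parallel Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how fast the user equilibrium of an arbitrary single-commodity network with $n$ nodes and $m$ links can be found by solving problems on networks of parallel routes simultaneously and independently. The delays are smooth, unbounded, and have positive derivatives at positive flows. The subproblems are carried by cuts or by cycles, and each link is divided among the subproblems that contain it. For cuts we construct an iterative process that converges from every starting point. If the equilibrium is nondegenerate, its asymptotic ratio of convergence is at most $1-1/(16\ln n)$. For cycles in the subnetwork of used links we obtain local convergence with ratio $1-1/O(\ln m)$. These bounds depend neither on the delays nor on the shape of the network. The logarithm is necessary for processes of this form, even on series-parallel networks with affine delays. Decompositions of the optimal order are constructed in polynomially many operations on real numbers.

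**Keywords:** *user equilibrium, fixed point, parallel decomposition, cuts and cycles, rate of convergence*

## INTRODUCTION

Wardrop's two principles [21] define the user equilibrium and the system optimum of a congested network. Under the usual assumptions both are solutions of convex programs [4]. These programs are simplest when the network consists of parallel routes. For such a network Krylatov [17] wrote the equilibrium as a fixed point of an explicit mapping and proved local geometric and quadratic convergence of its iterations. He proposed this mapping as a component of parallel decomposition methods, which split a large network into subnetworks and treat them at the same time (see also [8, 15]).

This proposal leaves a basic question open. Suppose that networks of parallel routes can be solved exactly. How should an arbitrary network be split into them, and how much speed is lost?

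There are two natural choices. A cycle consists of two groups of links between which flow can be moved, so it behaves as two parallel routes. Adjustment along cycles goes back to Cross [9] and underlies modern assignment algorithms [3]. The links of a cut are parallel routes between its two sides, and cuts around single nodes give the relaxation method [5]. The speed of these classical schemes depends strongly on the network. Simultaneous node relaxation needs on the order of $n^2$ steps to halve the error on a path. On a fixed graph it can be arbitrarily slow when the slopes of the delays differ widely.

For quadratic problems, bounds independent of the coefficients are known for *sequential* updates. With a low-stretch spanning tree, $O(m\ln n\ln\ln n)$ updates of single cycles [16] or single cuts [14] halve the expected error. Simultaneous updates of link-disjoint cycles were studied experimentally in [6]. We know of no earlier determination of the best ratio for simultaneous updates.

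We determine this ratio up to a constant factor in its distance from one. For every graph and all positive slopes there is a decomposition into cuts with local ratio at most $1-1/(2\ln n)$, and a decomposition into cycles with local ratio at most $1-1/O(\ln m)$. On some series-parallel networks no decomposition has a ratio below $1-4/\log_2m$.

The results concern one commodity, for example one origin with any number of destinations. As in [17], the ratios describe the behavior near the equilibrium. They require nondegeneracy in the case of cuts, and knowledge of the used links in the case of cycles. We count parallel steps and do not claim to improve on the sequential running time of other methods, such as [7, 18].

The estimate for cuts adapts the heat kernel and entropy argument by which Gurel-Gurevich, Nachmias, and Sachdeva [13] sharpened the localization theorem for electrical flows [20]. Cycles require a different construction. We form circulations from the mean currents of conditioned random walks and bound their lengths by entropy increments, in the spirit of the inequalities between speed and entropy in [12].

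Section 1 defines the fixed point mappings. Section 2 proves the main theorem, and Section 3 the matching lower bound. Section 4 constructs the decompositions. Section 5 gives consequences for the system optimum and for vector-valued flows.

## 1. A DECOMPOSITION INTO NETWORKS OF PARALLEL ROUTES

Let $G=(V,E)$ be a connected oriented graph without loops, with $n\ge2$ nodes and $m\ge2$ links. Parallel links are allowed. A link $e$ leads from $e^-$ to $e^+$. For a function $\pi$ on $V$ put
$$\nabla\pi_e=\pi(e^+)-\pi(e^-),\qquad \bar\pi_e=\tfrac12\big(\pi(e^+)+\pi(e^-)\big).$$
For $f\in\mathbb R^E$ let $Bf(v)$ be the inflow minus the outflow at $v$, so that $\nabla=B^{\mathrm T}$.

A demand $b\in\mathbb R^V$ is given, and $f$ is *feasible* if $f\ge0$ and $Bf=b$. We assume that some feasible flow $f^\circ$ is positive on all links, since links that no feasible flow uses can be deleted. Each delay $t_e$ is continuous, nonnegative, and unbounded on $[0,\infty)$, and has a continuous positive derivative on $(0,\infty)$.

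The *user equilibrium* $f^*$ is the unique feasible flow minimizing $\sum_e\int_0^{f_e}t_e$. Put $g_e(y)=t_e^{-1}(y)$ for $y>t_e(0)$ and $g_e(y)=0$ otherwise. By the Kuhn–Tucker conditions, a feasible flow is the equilibrium if and only if it equals $g(y^*)$ for some $y^*=\nabla\pi^*$.

We call the equilibrium *nondegenerate* if the used links connect all nodes and $y_e^*<t_e(0)$ on every unused link. The first condition makes $y^*$ unique.

We treat two problems of the common form
$$\min\Big\{H(z)=\sum_eH_e(z_e):\ z\in z^\circ+\mathcal L\Big\}.\tag{1}$$

* **Cycles.** Here $z=f$, $z^\circ=f^\circ$, and $\mathcal L=\ker B$. We put $H_e(f)=\int_0^ft_e$ for $f\ge0$ and $H_e(f)=+\infty$ for $f<0$. A *pattern* is the signed incidence vector of a simple cycle of the underlying undirected graph.
* **Cuts.** Here $z=y$, $z^\circ=0$, and $\mathcal L=\operatorname{im}\nabla$. We put $H_e(y)=\int_{-\infty}^yg_e-f_e^\circ y$. A *pattern* is a vector $\nabla\mathbf 1_S$ with $\varnothing\ne S\ne V$.

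In both cases $H_e$ is convex and tends to $+\infty$ at both ends of the line. Flow decomposition in the first case, and decomposition into level sets in the second, represent each $z\in\mathcal L$ through at most $m$ patterns without cancellation:
$$z=\sum_\chi\beta_\chi\chi,\qquad\beta_\chi\ge0,\qquad|z_e|=\sum_\chi\beta_\chi|\chi_e|.\tag{2}$$

We write $e\in\chi$ if $\chi_e\neq0$. A *decomposition* is a finite list of patterns $\chi_j$ together with *shares* $\lambda_{je}>0$, $e\in\chi_j$, such that $\sum_j\lambda_{je}\le1$ for every link. It defines the mapping
$$\Phi(z)=z+\sum_j\alpha_j\chi_j,\qquad\alpha_j=\arg\min_\alpha\sum_{e\in\chi_j}\lambda_{je}H_e\Big(z_e+\frac{\alpha\chi_{je}}{\lambda_{je}}\Big).\tag{3}$$
If there are several minimizers, we take the one nearest to zero. The numbers $\alpha_j$ are computed independently of one another.

For a cycle, the share $\lambda$ is a lane of the link. The lane carries the flow $\lambda f_e$ and has the delay $x\mapsto t_e(x/\lambda)$. The forward lanes form one route and the backward lanes another, and $\alpha_j$ is the transfer that brings these two routes into equilibrium.

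For a cut $\chi_j=\nabla\mathbf 1_S$, the share is a part of the length of the link, and $\alpha_j$ solves
$$\sum_{e\in\chi_j}\chi_{je}\,g_e\Big(y_e+\frac{\alpha\chi_{je}}{\lambda_{je}}\Big)=b(S),\qquad b(S)=\sum_{v\in S}b(v).\tag{4}$$
If all links of the cut enter $S$, then $\alpha_j$ is the equilibrium time on parallel routes with demand $b(S)$ and delays $\lambda_{je}(t_e-y_e)$. In general some of these routes point in the opposite direction.

Let $\gamma_j(z)\ge0$ be the decrease of the sum in (3) when $\alpha$ passes from $0$ to $\alpha_j$. The number $\Phi(z)_e$ is a convex combination of the points $z_e+\alpha_j\chi_{je}/\lambda_{je}$, with weights $\lambda_{je}$, and of $z_e$. Hence
$$H(\Phi(z))\le H(z)-\sum_j\gamma_j(z).\tag{5}$$
Thus no common line search is needed.

**Theorem 1.** *Let $y^{k+1}=\Phi_k(y^k)$, where each $\Phi_k$ is defined by a decomposition into cuts that contains the $n$ one-node cuts with shares $1/4$. Then $g(y^k)\to f^*$ for every $y^0\in\mathcal L$. Moreover, $\Phi_k(y)=y$ if and only if $g(y)=f^*$.*

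*Proof.* Let $\Gamma(y)$ be the sum of $\gamma_j(y)$ over the one-node cuts. Each summand is a supremum of continuous functions, so $\Gamma$ is lower semicontinuous. By (4), $\Gamma(y)=0$ exactly when $Bg(y)=b$, that is, when $g(y)=f^*$.

By (5), the iterates stay in a compact level set of $H$ and $\Gamma(y^k)\to0$. Therefore every limit point $y$ satisfies $g(y)=f^*$. At a fixed point, (5) gives $\Gamma(y)=0$. Conversely, if $g(y)=f^*$ then $\alpha=0$ solves every equation (4). □

For the local analysis we make the following assumption.

**(A)** *In the case of cuts the equilibrium is nondegenerate. In the case of cycles every link is used.*

For cycles this amounts to deleting the unused links, and connectivity is then not needed. Let $z^*$ solve (1) and put $w_e=H_e''(z_e^*)$. For cycles $w_e=t_e'(f_e^*)$. For cuts $w_e=1/t_e'(f_e^*)$ on the used links and $w_e=0$ on the others. By (A), the form $\langle z,u\rangle_w=\sum_ew_ez_eu_e$ is a scalar product on $\mathcal L$. Define
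$$R_j=\sum_{e\in\chi_j}\frac{w_e}{\lambda_{je}},\qquad Qu=\sum_j\frac{\langle\chi_j,u\rangle_w}{R_j}\,\chi_j\quad(u\in\mathcal L).$$
The Cauchy–Schwarz inequality gives $\langle\chi_j,u\rangle_w^2\le R_j\sum_e\lambda_{je}w_eu_e^2$. Hence $Q$ is self-adjoint and $0\preceq Q\preceq I$.

Let $\kappa$ be the reciprocal of the least eigenvalue of $Q$. We call it the *loss* of the decomposition for the weights $w$. The trivial case $\mathcal L=\{0\}$ is omitted throughout. We shall use the standard identity for sums of subspace corrections (see [22]):
$$\langle Q^{-1}u,u\rangle_w=\min\Big\{\sum_jR_j\alpha_j^2:\ u=\sum_j\alpha_j\chi_j\Big\}.\tag{6}$$

**Theorem 2.** *Under assumption* (A), *$\Phi(z^*+u)=z^*+(I-Q)u+o(\|u\|_w)$ for $u\in\mathcal L$. If $\kappa<\infty$, the iterations of $\Phi$ converge to $z^*$ from a neighborhood of $z^*$, and*
$$\|z^{k+1}-z^*\|_w\le\big(1-1/\kappa+o(1)\big)\|z^k-z^*\|_w .$$

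*Proof.* The derivative with respect to $\alpha$ of the sum in (3) is monotone in $\alpha$. It is continuously differentiable near $(z,\alpha)=(z^*,0)$, vanishes at that point, and has there the partial derivative $R_j>0$ with respect to $\alpha$. The implicit function theorem gives
$$\alpha_j(z^*+u)=-\langle\chi_j,u\rangle_w/R_j+o(\|u\|_w).$$
Finally, $\|I-Q\|_w=1-1/\kappa$. □

## 2. THE OPTIMAL RATIO OF CONVERGENCE

The following theorem is the main result.

**Theorem 3.** *For every connected graph and all positive weights $w$ there are*

(a) *a decomposition into cuts with $\kappa\le2\ln n$;*

(b) *a decomposition into cycles with $\kappa\le C\ln m$, where $C$ is an absolute constant.*

*Connectivity is not needed in* (b).

We first reduce the theorem to an inequality that involves no shares. For $u=(u^1,\dots,u^d)\in\mathcal L^d$ put $\|u\|_w^2=\sum_i\|u^i\|_w^2$. For $z\in\mathcal L$ we regard $\langle z,u\rangle_w$ as a vector of $\mathbb R^d$, and $|\cdot|$ denotes the Euclidean norm. For a positive vector $c\in\mathbb R^E$ put $c(z)=\sum_ec_e|z_e|$. Consider the statements
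$$|\langle z,u\rangle_w|\le c(z)\quad\text{for all }z\in\mathcal L,\tag{7}$$
$$\|u\|_w^2\le K\sum_ec_e^2/w_e.\tag{8}$$
By (2), it suffices to check (7) on patterns.

**Lemma 1.** *The least loss of a decomposition equals the least $K$ such that* (7) *implies* (8) *for all $d$, $u$, and $c$.*

*Proof.* If (7) holds, then for every decomposition
$$\frac{\|u\|_w^2}{\kappa}\le\sum_i\langle Qu^i,u^i\rangle_w\le\sum_j\frac{c(\chi_j)^2}{R_j}\le\sum_j\sum_{e\in\chi_j}\lambda_{je}\frac{c_e^2}{w_e}\le\sum_e\frac{c_e^2}{w_e}.\tag{9}$$
Hence (8) holds with $K=\kappa$.

Conversely, suppose that (7) implies (8). List each pattern once and allow zero shares, putting $1/R_\chi=0$ if some share of $\chi$ vanishes. Such patterns are discarded at the end. The admissible shares form a compact convex set. The function $1/R_\chi$ is continuous, concave, and positively homogeneous in the shares.

The least eigenvalue of $Q$ is the minimum of $\operatorname{tr}XQ$ over positive semidefinite operators $X$ of trace one. Each such operator has the form $\sum_iu^i\langle u^i,\cdot\rangle_w$ with $\|u\|_w=1$. By the minimax theorem, it suffices to fix such $u$ and prove that
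$$v:=\max_\lambda\sum_\chi\frac{|\langle\chi,u\rangle_w|^2}{R_\chi}\ge\frac1K.$$

Let $\nu_e\ge0$ be Lagrange multipliers of the constraints $\sum_\chi\lambda_{\chi e}\le1$. By homogeneity, $\sum_e\nu_e=v$ and
$$\frac{|\langle\chi,u\rangle_w|^2}{R_\chi}\le\sum_{e\in\chi}\nu_e\lambda_{\chi e}$$
for every pattern and all positive values of $\lambda_{\chi e}$. For $\varepsilon>0$ take $c_e=\sqrt{w_e(\nu_e+\varepsilon)}$ and $\lambda_{\chi e}=w_e/c_e$. Then $R_\chi=c(\chi)$, and the right-hand side is at most $c(\chi)$. Thus (7) holds, and (8) gives $1\le K(v+m\varepsilon)$. Let $\varepsilon\to0$. □

The next argument follows the method of [13].

**Lemma 2.** *In the case of cuts,* (7) *implies* (8) *with $K=2\ln n$.*

*Proof.* Multiply $u$ and $c$ by a common factor so that the numbers $\nu_e=c_e^2/w_e$ sum to one. Define a probability measure and an operator by
$$\mu_v=\frac12\sum_{e\ni v}\nu_e,\qquad(Lp)(v)=\frac1{\mu_v}\sum_{e=\{v,v'\}}w_e\big(p(v)-p(v')\big).\tag{10}$$
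The operator $L$ is self-adjoint in $L^2(\mu)$, and $\langle Lp,q\rangle_\mu=\langle\nabla p,\nabla q\rangle_w$. For $a\in V$ and $s>0$, the function $p_s^a=\exp(-sL)(\mathbf 1_a/\mu_a)$ is a positive probability density with respect to $\mu$.

Write $u=\nabla\pi$ with $\pi:V\to\mathbb R^d$. Then $\langle\nabla p_s^a,u\rangle_w=(L\exp(-sL)\pi)(a)$. Expansion in the eigenfunctions of $L$ gives
$$\|u\|_w^2=2\int_0^\infty\sum_a\mu_a|\langle\nabla p_s^a,u\rangle_w|^2\,ds.\tag{11}$$
A positive density $p$ satisfies $\sum_e\nu_e\bar p_e=1$. The Cauchy–Schwarz inequality and the inequality between the logarithmic and arithmetic means therefore give
$$c(\nabla p)^2\le\sum_ew_e\frac{(\nabla p_e)^2}{\bar p_e}\le\langle\nabla p,\nabla\ln p\rangle_w.\tag{12}$$

Put $\operatorname{Ent}p=\sum_v\mu_vp(v)\ln p(v)\ge0$. For $p=p_s^a$, the right-hand side of (12) equals $-\frac d{ds}\operatorname{Ent}p_s^a$, and $\operatorname{Ent}p_0^a=\ln(1/\mu_a)$. Hence (7), (11), and (12) yield
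$$\|u\|_w^2\le2\sum_a\mu_a\ln(1/\mu_a)\le2\ln n.\qquad\square$$

**Lemma 3.** *In the case of cycles,* (7) *implies* (8) *with $K=C\ln m$.*

*Proof.* We treat first $c\equiv1$, then weights of polynomial spread, and finally arbitrary weights.

(I) Let the graph be simple and connected, with $N$ nodes, and let $c\equiv1$. We prove (8) with $K=252\ln N$.

Put $k_e=1/w_e$, $\theta_e=w_eu_e\in\mathbb R^d$, and $\theta(z)=\sum_ez_e\theta_e$. Rescaling $w$ with $\theta$ fixed, assume that $\sum_ek_e=1$. By (7), $|\theta(z)|\le\|z\|_1$ for every circulation $z$. We have to bound $\mathcal E=\sum_ek_e|\theta_e|^2$.

*A random walk.* Let $\mu_v=\frac12\sum_{e\ni v}k_e$ and draw $X_0$ from $\mu$. Given $X_s=v$, choose a link $e_s\ni v$ with probability $k_{e_s}/(2\mu_v)$, and let $X_{s+1}$ be a uniformly random end of this link. The walk is stationary and reversible. At each step it crosses $e$ in a given direction with probability $k_e/4$.

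Let $Y_T\in\mathbb Z^E$ count the signed crossings in the first $T$ steps. Since $Bu=0$, the sequence $\theta(Y_T)$ is a martingale. For pairs of endpoints of positive probability define
$$h_T(a,a')=\mathsf E[Y_T\mid X_0=a,\ X_T=a'],\qquad F(T)=\mathsf E\,|\theta(h_T(X_0,X_T))|^2.$$
The graph is simple, so $X_0$ and $X_1$ determine $Y_1$. Hence $F(1)=\mathcal E/2$.

Since $Bh_T(a,a')=\mathbf 1_{a'}-\mathbf 1_a$, the random vector
$$z_T=h_T(X_0,X_T)+h_T(X_T,X_{2T})-h_{2T}(X_0,X_{2T})\tag{13}$$
is a circulation. By the Markov property, the first two terms sum to $\mathsf E[Y_{2T}\mid X_0,X_T,X_{2T}]$. The third term is the conditional expectation of this sum given $X_0$ and $X_{2T}$. By the martingale property, the images under $\theta$ of the first two terms are orthogonal in $L^2$. Consequently,
$$2F(T)-F(2T)=\mathsf E\,|\theta(z_T)|^2\le\mathsf E\,\|z_T\|_1^2.\tag{14}$$

*Entropy.* Let $p_s^a(v)=\mathsf P(X_s=v\mid X_0=a)/\mu_v$. For $p=p_s^a$ define $\delta=\delta_s(a,e)\in[-1,1]$ by $p(e^\pm)=\bar p_e(1\pm\delta)$, taking $\delta=0$ if $\bar p_e=0$. Given $X_0=a$, the link $e_s$ equals $e$ with probability $k_e\bar p_e$. Put
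$$J_s=\mathsf E\,\delta_s(X_0,e_s)^2.$$
We have $p^a_{s+1}(v)=\sum_{e\ni v}k_e\bar p_e/(2\mu_v)$. By Jensen's inequality,
$$\operatorname{Ent}p_{s+1}^a\le\sum_ek_e\bar p_e\ln\bar p_e.$$
On the other hand, $(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)\ge\delta^2$, and so
$$\operatorname{Ent}p_s^a\ge\sum_ek_e\bar p_e\Big(\ln\bar p_e+\frac{\delta_s(a,e)^2}2\Big).$$
Subtract, average over $a$ with the weights $\mu_a$, and sum over $s$. This gives
$$\sum_{s\ge0}J_s\le2\ln N.\tag{15}$$

*The length of $h_T$.* Fix $s<T$. Put $p=p_s^a$, $q=p_{T-1-s}^{a'}$, $\delta=\delta_s(a,e)$, and $\delta'=\delta_{T-1-s}(a',e)$. By reversibility, the event $\{X_0=a,\ e_s=e,\ X_T=a'\}$ has probability $\mu_a\mu_{a'}k_e\bar p_e\bar q_e$. Within this event, the probabilities of a forward and a backward crossing at step $s$ differ by
$$\mu_a\mu_{a'}\frac{k_e}4\big(p(e^-)q(e^+)-p(e^+)q(e^-)\big)=\mu_a\mu_{a'}k_e\bar p_e\bar q_e\,\frac{\delta'-\delta}2.$$
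It follows that
$$\|h_T(X_0,X_T)\|_1\le\frac12\sum_{s<T}\mathsf E\big[\,|\delta_s(X_0,e_s)|+|\delta_{T-1-s}(X_T,e_s)|\ \big|\ X_0,X_T\big].$$
The pair $(X_T,e_s)$ has the same distribution as $(X_0,e_{T-1-s})$. The inequalities of Minkowski and Jensen now give
$$\big(\mathsf E\,\|h_T(X_0,X_T)\|_1^2\big)^{1/2}\le A_T:=\sum_{s<T}\sqrt{J_s}.\tag{16}$$

*Summation over scales.* By the Cauchy–Schwarz inequality, $A_T^2\le2\sqrt T\sum_{s<T}\sqrt{s+1}\,J_s$. Let $T$ run over the powers of two. Then (15) yields
$$\sum_T\frac{A_T^2}T\le2\sum_sJ_s\sqrt{s+1}\sum_{T\ge s+1}T^{-1/2}\le7\sum_sJ_s\le14\ln N.\tag{17}$$
In particular,
$$F(T)/T\le\max_e|\theta_e|^2A_T^2/T\to0.\tag{18}$$
By (13) and (16), $\mathsf E\|z_T\|_1^2\le9A_{2T}^2$. Combining this with (14), (17), and (18), we obtain
$$\frac{\mathcal E}2=F(1)=\sum_T\Big(\frac{F(T)}T-\frac{F(2T)}{2T}\Big)\le9\sum_T\frac{A_{2T}^2}{2T}\le126\ln N.\tag{19}$$

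(II) Let the graph have at most $m$ links, let $\max w\le m^4\min w$, and let $c$ be arbitrary. Put $\sigma=\sum_ec_e^2/w_e$.

Replace $c_e$ by $\max\{c_e,\sqrt{w_e\sigma/m}\}$. This preserves (7), at most doubles the sum in (8), and ensures that $\max c\le m^{5/2}\min c$. Multiply $u$ and $c$ by a common factor so that $\min c=2$. Then round every $c_e$ up to an integer, which increases the sum in (8) by a factor of at most $9/4$.

Subdivide each link $e$ into $c_e$ links, each with weight $w_e/c_e$ and with the same value $u_e$. The circulations of the two graphs correspond to each other. The quantities $\|u\|_w$ and $\langle z,u\rangle_w$ do not change. The quantity $c(z)$ becomes $\|z\|_1$, and $\sum_ec_e^2/w_e$ becomes the sum of the reciprocal weights.

The new graph is simple, and each of its components has at most $1+3m^{7/2}\le m^6$ nodes. Applying (I) to each component, we obtain (8) with $K=K':=C'\ln m$ for an absolute constant $C'$.

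(III) Let the weights be arbitrary, and put $M=m^2$. For $i\in\mathbb Z$, let $G_i$ consist of the links with $w_e\le M^i$, and let $\mathcal L_i$ be the space of circulations supported in $G_i$. Let $\mathcal K_i$ be the $w$-orthogonal complement of $\mathcal L_{i-1}$ in $\mathcal L_i$. On $G_i$ define the weights $w_e^{(i)}=\max\{w_e,M^{i-2}\}$. They satisfy the hypothesis of (II).

Take $z\in\mathcal K_i$. Every cycle $\chi$ occurring in (2) has $\langle\chi,z\rangle_w>0$, so it contains a link of $G_i\setminus G_{i-1}$. Hence, for every link $e$,
$$z_e^2\le\Big(\sum_{e'\in G_i\setminus G_{i-1}}|z_{e'}|\Big)^2\le mM^{1-i}\|z\|_w^2.$$
Therefore
$$\|z\|_{w^{(i)}}^2\le\|z\|_w^2+M^{i-2}\sum_ez_e^2\le2\|z\|_w^2.\tag{20}$$

Let $u_i$ be the coordinatewise $w$-orthogonal projection of $u$ onto $\mathcal K_i$. Define $u_i'\in\mathcal L_i^d$ by the condition $\langle z,u_i'\rangle_{w^{(i)}}=\langle z,u\rangle_w$ for all $z\in\mathcal L_i$. Substituting the coordinates of $u_i$ for $z$ and using (20), we find
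$$\|u_i\|_w^2\le\|u_i\|_{w^{(i)}}\|u_i'\|_{w^{(i)}}\le\sqrt2\,\|u_i\|_w\|u_i'\|_{w^{(i)}}.$$
The vector $u_i'$ satisfies (7) on $G_i$ with the weights $w^{(i)}$. By (II),
$$\|u\|_w^2=\sum_i\|u_i\|_w^2\le2K'\sum_ec_e^2\sum_{i:\,e\in G_i}\frac1{w_e^{(i)}}\le8K'\sum_e\frac{c_e^2}{w_e}.$$
For the last step, the first three terms of the inner sum are at most $1/w_e$ each, and the remaining terms sum to at most $1/((M-1)w_e)$. □

Theorem 3 follows from Lemmas 1–3.

The weights in Theorem 2 refer to the unknown equilibrium. For cuts they can be found during the iterations. Put $w_e(y)=g_e'(y_e)$ if $y_e>t_e(0)$, and $w_e(y)=0$ otherwise. The *adaptive process* stores a vector $\hat w$ and a decomposition, and applies (3). At the start, and whenever the inequalities $\hat w/2\le w(y^k)\le2\hat w$ fail, it sets $\hat w=w(y^k)$ and rebuilds the decomposition as follows.

1. If the links of positive weight connect all nodes, take the cuts and shares of Theorem 3(a) for these links. Divide each remaining link equally among the cuts that contain it. Otherwise take the empty list.
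2. Halve all shares and add the one-node cuts with shares $1/4$.

**Theorem 4.** *In the adaptive process, $g(y^k)\to f^*$ from every starting point. If the equilibrium is nondegenerate, the decomposition is rebuilt only finitely many times, and for $w=w(y^*)$*
$$\|y^{k+1}-y^*\|_w\le\Big(1-\frac1{16\ln n}+o(1)\Big)\|y^k-y^*\|_w.$$

*Proof.* Convergence follows from Theorem 1. In the nondegenerate case the bounded sequence $y^k$ has the single limit point $y^*$. Thus eventually $w/\sqrt2\le w(y^k)\le\sqrt2\,w$, including on the links of weight zero. After that the decomposition is rebuilt at most once. The final stored vector satisfies $\hat w/2\le w\le2\hat w$.

By (6), passing from $\hat w$ to $w$ multiplies the loss by at most $4$. Halving the shares doubles the loss, and adding cuts does not increase it. Hence $\kappa\le16\ln n$, and Theorem 2 applies. □

**Remark 1.** Suppose that flows may have either sign, as in resistive networks, and that $w_e\le H_e''\le\beta w_e$ on the whole line, with $w>0$. Then the estimate holds from the first step. Indeed, let $r\in\mathcal L$ be the gradient of $H$ at $z$ in the scalar product $\langle\cdot,\cdot\rangle_w$. We have $\gamma_j(z)\ge\langle\chi_j,r\rangle_w^2/(2\beta R_j)$ and $H(z)-H(z^*)\le\|r\|_w^2/2$. By (5),
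$$H(\Phi(z))-H(z^*)\le\Big(1-\frac1{\beta\kappa}\Big)\big(H(z)-H(z^*)\big).$$

## 3. A LOWER BOUND

We use the diamond graphs, which are familiar from the theory of metric embeddings [19], and a Haar-type system on them (compare [10]).

**Theorem 5.** *For cuts as well as for cycles, and for every $k\ge1$, there is a series-parallel network with one origin-destination pair, $m=4^k$ links, affine delays, and all links used, on which every decomposition has*
$$\kappa\ge\tfrac14\log_2m.$$
*Moreover, for every sequence of fewer than $\frac1{16}\log_2m$ decompositions fixed in advance, there are starting points arbitrarily close to $z^*$ whose error is not halved by the corresponding steps* (3).

*Proof.* (I) Let $D_0$ be a single link. Obtain $D_{r+1}$ from $D_r$ by replacing each link with two parallel routes of two links each. All routes of $D_r$ have length $2^r$. Each terminal has degree $2^r$, and every other node has equal indegree and outdegree.

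Take $D_k$ with $w\equiv1$. For $1\le r\le k$, a *cell of order $r$* is the copy of $D_r$ that has grown from one link of $D_{k-r}$. The cells of each order partition the links. A cell $P$ of order $r$ consists of four copies of $D_{r-1}$, which join its two terminals to two middle nodes $a_P$ and $a_P'$.

Let $\pi_P$ equal $2^{r-1}$ at $a_P$ and $-2^{r-1}$ at $a_P'$. Let it vanish at the terminals of $P$ and outside $P$, and be linear along the routes of each of the four copies. Then $u^P=\nabla\pi_P$ equals $\pm1$ on the links of $P$ and vanishes elsewhere. Also $Bu^P=2^r(\mathbf 1_{a_P}-\mathbf 1_{a_P'})$. The family $u=(u^P)_P$ has $\|u\|_w^2=km$.

Let a cut $\chi$ have $\ell$ links, of which $\ell_P$ lie in $P$. The number $|\langle\chi,u^P\rangle_w|$ is either $0$ or $2^r$, and it does not exceed $\ell_P$. Therefore
$$|\langle\chi,u\rangle_w|^2\le\sum_{r:\,2^r\le\ell}2^r\sum_{P\text{ of order }r}\ell_P\le2\ell^2.$$
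So (7) holds with $c\equiv\sqrt2$. By (9), every decomposition into cuts satisfies
$$\sum_P\langle Qu^P,u^P\rangle_w\le2m,\tag{21}$$
and hence $\kappa\ge k/2$.

(II) The cycle space of the planar dual of $D_k$ is the cut space of $D_k$. Thus the same $u$ and $c$ give (21) for cycles in the dual graph. The dual is two-connected and has no $K_4$ minor, so it can be oriented as a series-parallel network with one origin and one destination [11]. Reorientation only changes the signs of coordinates.

In either network choose a positive flow $f^*$ from the origin to the destination. Since the network is acyclic, there is a potential with $\nabla\pi^*>f^*$. The delays $t_e(x)=x+\nabla\pi_e^*-f_e^*$ make $f^*$ the equilibrium and give $w\equiv1$.

(III) Let $Q_1,\dots,Q_T$ correspond to the given decompositions. Put $v_0=u^P$ and $v_s=(I-Q_s)v_{s-1}$. Then
$$v_s-u^P=(I-Q_s)(v_{s-1}-u^P)-Q_su^P.$$
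Convexity of the square, applied in an eigenbasis of $Q_s$, gives
$$\|v_s-u^P\|_w^2\le\|v_{s-1}-u^P\|_w^2+\langle Q_su^P,u^P\rangle_w.$$
Sum over $s$ and $P$ and use (21). For some $P$ we obtain $\|v_T-u^P\|_w^2\le(2T/k)\|u^P\|_w^2$. If $T<k/8$, then $\|v_T\|_w>\|u^P\|_w/2$. The mappings (3) are affine near $z^*$, so it suffices to start at $z^*+\varepsilon u^P$ with small $\varepsilon$. □

Theorem 5 concerns the steps (3) as they stand. It does not cover extrapolation between steps.

**Remark 2.** For several commodities, each adjusted along its own cycles, no bound independent of the delays exists. Let two origin-destination pairs have two used routes each. Let the routes be link-disjoint, except that the first routes of the two pairs share one link of slope $s$. Let all other slopes equal one. The two cycles $\chi,\chi'$ can be oriented so that $u=\chi-\chi'$ vanishes on the common link. Since $\sum_j1/R_j\le1/s$, we have $\langle Qu,u\rangle_w=O(1/s)$, whereas $\|u\|_w$ does not depend on $s$.

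## 4. CONSTRUCTION OF THE DECOMPOSITIONS

Lemma 1 involves exponentially many patterns. We now show that a nearly linear number suffices and that they can be found. We count arithmetic operations and comparisons of real numbers, roundings, square roots, logarithms, and exponentials of numbers and of symmetric matrices as single operations.

**Theorem 6.** *For a connected graph with positive weights, the following can be constructed deterministically, in a number of operations polynomial in $m$ and $\ln(\max w/\min w)$:*

(a) *a decomposition into $O(n\ln^2n)$ cuts with $\kappa=O(\ln n)$;*

(b) *a decomposition into $O(m\ln^2m)$ cycles with $\kappa=O(\ln m)$.*

*Proof.* (I) We use multiplicative weights, as in [1, 23]. Let $D$ be a set of size $d_0\ge\max\{2,\dim\mathcal L\}$. An *item* is a pair $(P,\ell)$, where $0\preceq P\preceq I$ is an operator on $\mathcal L$ and $\ell\in[0,1]^D$ has $\max\ell=1$.

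Let $K\ge1$. Suppose that, for every positive semidefinite $X$ of trace one and every positive probability vector $\mu$ on $D$, we can find an item with
$$\operatorname{tr}XP\ge\frac1K\sum_{i\in D}\mu_i\ell_i.\tag{22}$$
Start with $W=0$ and $\Lambda=0$. At each step take $X$ proportional to $\exp(-W)$ and $\mu_i$ proportional to $\exp\Lambda_i$, and add the resulting item to $(W,\Lambda)$. Stop when the sum of the numbers $\operatorname{tr}XP$ first reaches $4\ln d_0$.

We use the Golden–Thompson inequality $\operatorname{tr}\exp(-W-P)\le\operatorname{tr}(\exp(-W)\exp(-P))$ and the bound $\exp(-P)\preceq I-P/2$. They show that a step decreases $\ln\operatorname{tr}\exp(-W)$ by at least $\frac12\operatorname{tr}XP$. By (22) and $\exp\ell_i\le1+2\ell_i$, the same step increases $\ln\sum_i\exp\Lambda_i$ by at most $2K\operatorname{tr}XP$. Hence, at all times,
$$\max\Lambda\le\ln d_0+2K(4\ln d_0+1)\le\Delta:=12K\ln d_0.$$
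Each step adds one to some coordinate of $\Lambda$, so there are at most $d_0\Delta$ steps. At the end $\operatorname{tr}\exp(-W)\le1/d_0$, and therefore
$$W\succeq(\ln d_0)I.\tag{23}$$
Below we represent $X$ by a vector $u\in\mathcal L^d$ with $\|u\|_w=1$, as in Lemma 1.

(II) *Cycles.* We first check that Lemma 3, with twice the constant, needs (7) only for a list of cycles that is computable from $w$ and $c$ in polynomially many operations.

In that proof at most $m$ of the spaces $\mathcal K_i$ are nonzero. Each of the corresponding subdivided graphs has polynomial size, and $1/\min k_e$ is polynomial in $m$. The walk is lazy, and the reciprocal of its spectral gap is therefore polynomial in $m$. Since $J_s\le2\max_a\operatorname{Ent}p_s^a$, the numbers $A_T$ are bounded by a polynomial in $m$.

Also $\max_e|\theta_e|^2\le\mathcal E/\min k_e$. By (18), $F(T_0)/T_0\le\mathcal E/4$ for a polynomially bounded power of two $T_0$. Thus the sum (19) can be stopped at $T_0$ at the price of a factor $2$. There are polynomially many possible circulations (13) with $T<T_0$, and they are computed from powers of the transition matrix. Decomposing them by (2) gives the list. Let $K=O(\ln m)$ be the resulting constant in (8).

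Take $D=E$. Given $X$ and $\mu$, put $c_e=\sqrt{w_e\mu_e}$. Choose a cycle $\chi$ of the list that maximizes $\rho=|\langle\chi,u\rangle_w|/c(\chi)$. Inequality (8), applied to $\rho c$, gives $\rho^2\ge1/K$.

Put $\ell_e=\beta w_e/c_e$ on $\chi$ and $\ell_e=0$ elsewhere, where $\beta$ is chosen so that $\max\ell=1$. Let $P$ be the term of $Q$ defined by $\chi$ with the shares $\ell$. Then
$$\operatorname{tr}XP=\rho^2\beta c(\chi)=\rho^2\sum_e\mu_e\ell_e,$$
which proves (22). Divide all shares produced in (I) by $\Delta$. By (23), this gives a decomposition with $\kappa\le12K$.

(III) *Cuts.* Take $D=V$. A nonconstant function $\varphi\ge0$ defines an item: $P$ is the orthogonal projection onto $\nabla\varphi$, and $\ell$ is the indicator of $\operatorname{supp}\varphi$.

Given $\mu$, define $L$ by the second formula in (10). Its nonzero eigenvalues lie between $(\min w)/n$ and $2m\max w/\min\mu$, and $\min\mu\ge\exp(-\Delta)/n$. Choose polynomially many numbers $\tau_s=2^s\tau_0$ so that every nonzero eigenvalue $\xi$ has $\tau_s\xi\in[1/6,1/3]$ for some $s\ge0$. Put
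$$p_{-1}^a=\mathbf 1_a/\mu_a,\qquad p_s^a=(I+\tau_sL)^{-1}p_{s-1}^a.$$
For $s\ge0$ these are positive densities. For the index $s$ just chosen,
$$\tau_s\xi\prod_{i\le s}(1+\tau_i\xi)^{-2}\ge\tau_s\xi\exp(-4\tau_s\xi)\ge\frac1{12}.$$
Convexity of the entropy gives $\operatorname{Ent}p_{s-1}^a-\operatorname{Ent}p_s^a\ge\tau_s\langle\nabla p_s^a,\nabla\ln p_s^a\rangle_w$. Arguing as in Lemma 2, we obtain
$$\sum_{s,a}\tau_s\mu_a|\langle\nabla p_s^a,u\rangle_w|^2\ge\frac1{12},\qquad\sum_{s,a}\tau_s\mu_a\langle\nabla p_s^a,\nabla\ln p_s^a\rangle_w\le\ln n.\tag{24}$$

Following the truncation method of [2], write each $p=p_s^a$ as the sum of the layers $\varphi_i=\min\{(p-2^i)_+,2^i\}$, $i\in\mathbb Z$. Up to positive factors, $p$ has at most $2n$ different nonconstant layers. They satisfy
$$\sum_i2^i\mu(\operatorname{supp}\varphi_i)\le2,\qquad\sum_i2^{-i}\|\nabla\varphi_i\|_w^2\le2\langle\nabla p,\nabla\ln p\rangle_w.$$
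The second inequality holds because, on each link, $|\nabla\varphi_i|\le|\nabla p|$ and $\sum_i2^{-i}|\nabla\varphi_i|\le2|\nabla\ln p|$.

Let $\rho$ be the greatest value of $\operatorname{tr}XP/\mu(\operatorname{supp}\varphi)$ over the nonconstant layers of all the densities $p_s^a$. Then
$$|\langle\nabla p,u\rangle_w|^2\le\rho\Big(\sum_i\|\nabla\varphi_i\|_w\sqrt{\mu(\operatorname{supp}\varphi_i)}\Big)^2\le4\rho\,\langle\nabla p,\nabla\ln p\rangle_w.$$
By (24), $\rho\ge1/(48\ln n)$. Thus (22) holds with $K=48\ln n$. Part (I) yields functions $\varphi$ whose projections satisfy (23), and each node lies in at most $\Delta=O(\ln^2n)$ of their supports.

Write each of these functions through its level sets as $\varphi=\mathrm{const}+\sum_Sh_S\mathbf 1_S$ with $h_S>0$. Give the cut $S$ the shares
$$\lambda_{Se}=\frac{h_S}{2\Delta|\nabla\varphi_e|}.\tag{25}$$
On each link at most $2\Delta$ functions have a nonzero gradient, and each of them uses the total share $1/(2\Delta)$. We therefore have a decomposition with at most $n\Delta$ cuts.

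For the cuts of one function, $\sum_Sh_S^2R_S=2\Delta\|\nabla\varphi\|_w^2$. By the Cauchy–Schwarz inequality, every $v\in\mathcal L$ satisfies
$$\frac{\langle\nabla\varphi,v\rangle_w^2}{2\Delta\|\nabla\varphi\|_w^2}\le\sum_S\frac{\langle\nabla\mathbf 1_S,v\rangle_w^2}{R_S}.$$
Summing over the functions and using (23), we obtain $\kappa\le2\Delta/\ln n=O(\ln n)$. □

With these cuts Theorem 4 remains valid, with $16$ replaced by another absolute constant.

**Remark 3.** Near a nondegenerate equilibrium, each equation (4) may be replaced by one Newton step from $\alpha=0$, which is the tangent approximation used in [17]. The derivative of $\Phi$ at $y^*$ does not change. With the shares (25), the numerators and denominators of these steps are obtained from partial sums over the nodes of $\operatorname{supp}\varphi$, ordered by the value of $\varphi$. The same is true of the resulting changes of the potentials. A whole step then takes $O(m\ln^2n)$ operations.

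## 5. A SYSTEM OPTIMUM AND VECTOR-VALUED FLOWS

The *system optimum* minimizes $\sum_ef_et_e(f_e)$ over feasible flows. It is the user equilibrium for the marginal delays $t_e(x)+xt_e'(x)$. If these satisfy the assumptions of Section 1, then Theorems 1–4 and 6 apply to it without change.

Lemmas 2 and 3 also give Euclidean versions of the max-flow min-cut theorem and of the theorem on feasible potentials.

**Theorem 7.** *Let $G$ be connected, let $c>0$, and let $d$ be arbitrary.*

(a) *Suppose that $b:V\to\mathbb R^d$ satisfies $|b(S)|\le c(\nabla\mathbf 1_S)$ for all $S\subseteq V$. Then there is $f:E\to\mathbb R^d$ with $Bf=b$ and $|f_e|\le\sqrt{2\ln n}\,c_e$ for all $e$.*

(b) *Suppose that $\theta:E\to\mathbb R^d$ satisfies $|\sum_e\chi_e\theta_e|\le c(\chi)$ for every cycle $\chi$. Then there is $\pi:V\to\mathbb R^d$ with $|\theta_e-\nabla\pi_e|\le\sqrt{C\ln m}\,c_e$ for all $e$.*

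*On the graphs of Theorem* 5 *both factors are optimal up to a constant.*

*Proof.* Let $\mathcal F$ be the affine space $\{f:Bf=b\}$ in (a) and the affine space $\{\theta-\nabla\pi\}$ in (b). Let $\mathcal L$ be the cut space in (a) and the cycle space in (b).

Take a positive probability vector $\nu$ on $E$ and put $w_e=c_e^2/\nu_e$. The minimizer of $\sum_e|f_e|^2/w_e$ over $\mathcal F$ has the form $f_e=w_eu_e$ with $u\in\mathcal L^d$. The hypothesis says that $u$ satisfies (7). Hence
$$\sum_e\nu_e|f_e|^2/c_e^2=\|u\|_w^2\le K,$$
where $K$ is the constant of Lemma 2 or Lemma 3. The minimum over $\mathcal F$ is concave in $\nu$, so the bound extends to all probability vectors $\nu$. The minimax theorem gives $f\in\mathcal F$ with $\max_e|f_e|^2/c_e^2\le K$.

For optimality take $u$ and $c\equiv\sqrt2$ from Theorem 5, with $b=Bu$ or $\theta=u$. Every $f\in\mathcal F$ then has $\sum_e|f_e|^2\ge km$. So $|f_e|\ge\sqrt{k/2}\,c_e$ on some link. □

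## CONCLUSION

Every single-commodity network can be decomposed into networks of parallel routes, along cuts or along cycles, with only a logarithmic loss in the local rate of convergence under assumption (A). This loss is unavoidable for the mappings (3). For cuts the process converges from every starting point and finds suitable weights by itself. For several commodities Remark 2 shows that independent adjustment along the cycles of each commodity cannot give a ratio independent of the delays.
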